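# Federated Learning with Bounded Server Memory: The Price of Unknown Client Availability

Claude

*Autonomous unpublished manuscript*

***Abstract*—Methods that remove participation bias from federated learning typically keep a statistic for every client or every group of clients. We determine how much of this bookkeeping is necessary. A server carries $m$ bits between rounds and trains on $M$ groups of stateless clients, admitting on average at most $K$ clients per round. Group $j$ has weight $p_j$ and is available independently in each round, with an unknown probability in $[\alpha_j,3\alpha_j]$. The objective is non-convex and $L$-smooth with initial gap $\Delta$. Each participant returns one stochastic gradient, within distance $\sigma$ of the global gradient. We prove that, up to logarithmic factors, the optimal number of rounds for finding an $\epsilon$-stationary point is**

$$\frac{L\Delta}{\epsilon^2}+\frac{L\Delta\sigma^2}{\epsilon^4}\left[\frac1K+\sum_j\frac{p_j^2}{\alpha_j}+\frac1m\Big(\sum_j\frac{p_j}{\sqrt{\alpha_j}}\Big)^2\right].$$

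**This holds when the model has dimension at least about $L\Delta/\epsilon^2$ and fits in memory, and $\epsilon$ is below about $\sqrt{L\Delta}$ and $\sigma\min_jp_j$. The lower bound covers all randomized algorithms. A server that is told the availability probabilities avoids the last term, which for equal weights and nominal rates is $M/m$ times the preceding one.**

***Index Terms*—Federated learning, intermittent availability, memory constraints, lower bounds.**

## I. INTRODUCTION

Cross-device federated learning (FL) trains a model on devices that come and go. Suppose the devices form $M$ groups with losses $F_j$ and positive weights $p_j$ summing to one. The objective is

$$F(\mathbf w)=\sum_{j=1}^Mp_jF_j(\mathbf w),\qquad \mathbf w\in\mathbb R^d. \tag{1}$$

A server that averages whatever updates arrive weights the groups by their availability, and so optimizes the wrong function.

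Ribero, Vikalo and de Veciana [1] address this with FLICS-OPT. It keeps a running participation average for each group and steers the long-term rates $s_j$ toward the minimum of $\sum_jp_j^2/s_j$. They work with groups because records of individual clients do not scale and raise privacy concerns.

However, bias is corrected only at the resolution of the groups, and refining the groups brings the large table back. Could a sketch, a hash table or a learned predictor replace it? If not, how quickly can one train with the memory at hand?

### A. Contributions

We show that memory adds one linear constraint to the variance program of [1]. Let $\alpha_j$ be the nominal availability of group $j$ and $K$ the average budget per round. Define

$$V_m=\min\Big\{\sum_j\frac{p_j^2}{s_j}\;:\;0<s_j\le\alpha_j,\quad\sum_js_j\le K,\quad\sum_j\frac{s_j}{\alpha_j}\le m\Big\}. \tag{2}$$

The ratio $s_j/\alpha_j$ is the nominal probability that an available client of group $j$ is admitted. The new constraint says that these probabilities sum to at most the number of bits.

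Our results concern stateless clients that return one stochastic gradient each.

- **A lower bound** for every $m$-bit server, for models of dimension at least about $L\Delta/\epsilon^2$ (Theorem 1). It holds even though availability is independent across rounds and known within a factor of three. The cost of limited memory multiplies the whole $\epsilon^{-4}$ term.
- **A matching algorithm**, which converts independent arrivals of unknown rates into participation with known rates (Theorem 2). Under the conditions of Corollary 1, the optimal round count is $\widetilde\Theta(L\Delta/\epsilon^2+L\Delta\sigma^2V_m/\epsilon^4)$.
- **A second algorithm** that needs no per-group rate information and tolerates any availability pattern with bounded gaps, at an extra cost per model update (Theorem 3).

### B. Related Work

Existing corrections store participation estimates for each client or group [1]–[4], store past updates for each client [5], or place state on persistent clients [6]. Lower bounds for non-convex optimization [7], [8], including those for unequally fast workers [9], leave memory unrestricted. We know of no earlier lower bound on the memory needed to remove participation bias.

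The closest technical work concerns data streams. Diakonikolas et al. [10] prove memory–sample trade-offs for uniformity testing. Aliakbarpour et al. [11] estimate entropy in constant space from waiting times and conjecture that their sample complexity is nearly optimal. A recent preprint [12] shows that, up to logarithms, an $m$-bit algorithm needs $M/(m\epsilon^2)$ samples to resolve an $\epsilon$-shift in the common bias of $M$ randomly oriented coins.

Our Lemma 4 is of the same type as that bound, and we do not claim the scalar trade-off as new. We give a full proof because we need simultaneous arrivals, unequal rates, short horizons and an initial memory that depends arbitrarily on the hidden rates. These features let us apply it repeatedly along one training run.

**Remark 1.** Several ingredients come from earlier work. Hidden chains and noise placed at their frontier are from [7], [8]. Coupling the perturbations of propensities and outcomes is standard for missing data [13]. Reducing a local estimation problem to a null problem follows [14], and sorting collisions by their distance in time is in the spirit of [15]. Waiting times estimate inverse probabilities in [3], [11]. Algorithm 2 uses randomized truncation, as in [16].

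## II. PRELIMINARIES

**Notation.** We write $[n]=\{1,\dots,n\}$, $p(S)=\sum_{j\in S}p_j$, and similarly $\alpha(S)$. The letters $c,C$ denote positive universal constants. Logarithms are natural.

### A. Federated Learning

Let $L$ be the smoothness of $F$, $\Delta$ its initial gap, $\sigma$ the gradient deviation and $\epsilon$ the target gradient norm. Put

$$N=\frac{L\Delta}{\epsilon^2},\qquad B=\frac{\sigma^2}{\epsilon^2},\qquad \ell=\log\frac{2dNB}{p_{\min}\alpha_{\min}}.$$

Throughout, $N,B,K,m\ge1$ and $0<\alpha_j\le1/3$. The symbol $\widetilde\Theta$ hides universal constants and fixed powers of $\ell$. We also use

$$\chi=\sum_j\frac{p_j^2}{\alpha_j},\qquad\psi=\Big(\sum_j\frac{p_j}{\sqrt{\alpha_j}}\Big)^2,\qquad \operatorname{cap}(S)=\min\Big\{K,\ \alpha(S),\ m\max_{j\in S}\alpha_j\Big\}.$$

By Lemma 1, $V_m$ is within a factor of three of $1/K+\chi+\psi/m$.

### B. System model

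In each round a group has either one available client or none. Clients retain nothing between rounds.

**Definition 1.** *An **$m$-bit server** has a state $W_t\in\{0,1\}^m$. It has free access to the round number, the problem parameters (including $\mathbf p$ and $\boldsymbol\alpha$) and a read-only random tape. In round $t\in[T]$ it:*

1. *computes from $W_{t-1}$ a query point for each group;*
2. *observes which groups are available and admits a subset of them;*
3. *receives one stochastic gradient from each admitted group, at that group's query point;*
4. *computes $W_t$ from $W_{t-1}$ and everything seen in the round.*

*It admits at most $KT$ clients in total, and computes its output $\widehat{\mathbf w}$ from $W_T$.*

**Remark 2.** Computation and storage within a round are unlimited. Everything carried between rounds counts toward $m$, including the model.

## III. THE SELECTION MODEL

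### A. Algorithm description

Both algorithms run SGD on a weighted sum of the received gradients, with the step size and rounding given in Lemma 2. They decide in advance which future arrivals may be admitted, and keep a short record, called a *ticket*, only for those. Let $\Lambda=\lceil C\ell\rceil$ for a sufficiently large $C$.

**Algorithm 1** (calibrated tickets). Let $\mathbf s$ solve (2), and set

$$R=36\Lambda,\qquad H_j=\lceil\Lambda/\alpha_j\rceil,\qquad q_j=\frac{s_j}{\alpha_j\Lambda^3},\qquad r_j=\frac{q_j}{H_j}.$$

A *frame* consists of $R$ probe rounds followed by one service round. For group $j$, the frames are divided into *windows* of $H_j$ frames, numbered $0,1,\dots$.

1. At the start of window $b-1$ of group $j$, issue each ticket $(j,b,i)$, $i\in[R]$, independently with probability $q_j$.
2. Give each ticket a uniform deadline $u\in\{0,\dots,H_j-1\}$. It is *valid* if group $j$ is absent from probe round $i$ in each of the first $u$ frames of window $b-1$.
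3. In window $b$, admit the $i$th service-round arrival of group $j$ if ticket $(j,b,i)$ was issued and is valid.
4. After the first $\max_jH_j$ frames, take one SGD step per frame, giving an admitted gradient of group $j$ the weight $p_j/r_j$.

A ticket is valid with probability almost exactly inversely proportional to the true availability of its group. The unknown rate therefore cancels.

**Algorithm 2** (expiring tickets). Set

$$m'=m/\Lambda^2,\qquad \pi(a)=\min\{K,\ m'/\sqrt{\psi a}\},\qquad Q=\lceil B(1/K+\chi+\psi/m')\rceil.$$

One SGD step lasts $Q+\lceil1/\alpha_{\min}\rceil$ rounds, during which the model is fixed.

1. At the start of each of the first $Q$ rounds, create $\operatorname{Poisson}(p_j\pi(1))$ tickets of age $1$ for each group $j$.
2. If an available group has tickets, admit its client and delete those tickets. Each deleted ticket of age $a$ adds $1/(Q\pi(a))$ to the weight of this client's gradient.
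3. Every other ticket of age $a$ survives to the next round, with age $a+1$, with probability $\pi(a+1)/\pi(a)$.

Either algorithm aborts if it would exceed its memory or its budget.

### B. Analysis of the algorithms

**Assumption 1.** *Group $j$ is available with an unknown probability $\beta_j\in[\alpha_j,3\alpha_j]$, independently across groups and rounds.*

**Assumption 2.** *Each $F_j$ is differentiable, $\nabla F$ is $L$-Lipschitz, and $F(\mathbf 0)-\inf F\le\Delta$.*

**Assumption 3.** *A client of group $j$ queried at $\mathbf w$ uses fresh randomness to return $\mathbf g$ with $\mathbb E\mathbf g=\nabla F_j(\mathbf w)$ and $\|\mathbf g-\nabla F(\mathbf w)\|\le\sigma$ almost surely.*

Thus $\sigma$ bounds noise and heterogeneity together. Let $T^*$ be the least $T$ for which some $m$-bit server achieves $\|\nabla F(\widehat{\mathbf w})\|\le\epsilon$ with probability at least $2/3$ on every instance satisfying Assumptions 1–3.

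**Theorem 1.** *Suppose $N\ge C$, $d\ge C\ell N$ and $m\ge\ell$. For every $S\subseteq[M]$ with $p(S)^2B\ge C\ell$,*

$$T^*\ge cN\left(1+\frac{B\,p(S)^2}{\ell^3\operatorname{cap}(S)}\right).$$

*The bound holds even if each $F_j$ is required to be $L/p(S)$-smooth.*

**Theorem 2.** *Under Assumptions 1–3, if $m\ge C\ell(d+\ell)$, Algorithm 1 uses at most $m$ bits and finds an $\epsilon$-stationary point with probability at least $0.9$ within*

$$C\left(\ell^2/\alpha_{\min}+\ell N+\ell^5NBV_m\right)$$

*rounds.*

**Theorem 3.** *Suppose Assumptions 2–3 hold and $m\ge C\ell(d+\ell)$. Let availability follow any sequence, fixed in advance, in which each group $j$ appears at least once in every $\lfloor1/\alpha_j\rfloor$ consecutive rounds. Algorithm 2 uses at most $m$ bits and finds an $\epsilon$-stationary point with probability at least $0.9$ within*

$$C\left(N/\alpha_{\min}+\ell^2NBV_m\right)$$

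*rounds. It depends on $\boldsymbol\alpha$ only through the three numbers $\chi,\psi,\alpha_{\min}$.*

**Corollary 1.** *Suppose $N\ge C$, $d\ge C\ell N$ and $m\ge C\ell(d+\ell)$.*

*(a) If $p_{\min}^2B\ge C\ell$, then*

$$T^*=\widetilde\Theta(N+NBV_m).$$

*This rate is attainable with no information on $\boldsymbol\alpha$ beyond $\chi,\psi,\alpha_{\min}$.*

*(b) If $p_j=1/M$ and $\alpha_j=\alpha$ for all $j$, $B\ge C\ell$, and $\min\{M,m\}\le NB$, then*

$$T^*=\widetilde\Theta\left(N+\frac{NB}{\min\{K,\ \alpha M,\ \alpha m\}}\right).$$

*Part (b) also holds when every $F_j$ is required to be $L$-smooth, as in [1].*

The proofs are in Appendix B and use the lemmas of Appendix C.

**Discussion of Corollary 1.** Let $V_\infty$ be the value of (2) without the memory constraint. A genie-aided server that is told $\boldsymbol\beta$ can admit each arrival with probability $s_j/\beta_j$. By Lemma 2, it needs $O(N+NBV_\infty)$ rounds and $O(d\ell)$ bits.

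Suppose the stochastic term dominates, that is, $BV_\infty\ge1$. In the regimes of the corollary, a server without this information matches the genie's bound exactly when $m\gtrsim\psi/V_\infty$, up to logarithms. In setting (b) the threshold is $\min\{M,K/\alpha\}$ bits, which has two consequences.

- **With an ample budget**, $K\ge\alpha M$, memory nearly linear in the number of groups is necessary. A server with $m<M$ bits loses a factor $M/m$, however it compresses its records.
- **With a tight budget**, most of the table is unnecessary. A server that can admit only a fraction $f$ of the available clients needs about $fM$ bits in addition to the model.

## IV. CONCLUSION

In the regimes of Corollary 1, program (2) determines the round complexity of non-convex FL up to logarithms. Availability, communication and memory enter it as linear constraints on the participation rates.

The results do not cover clients that keep state or take several local steps. For unequal weights or rates, tightness is proved when $F$ is $L$-smooth. Requiring the same constant for every $F_j$ may permit faster training.

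## APPENDIX A: NOTATION

| Symbol | Definition |
|---|---|
| $M,\ p_j$ | number of groups; weight of group $j$ |
| $\alpha_j,\ \beta_j$ | nominal and true availability |
| $m,\ K$ | server memory in bits; average budget per round |
| $N,\ B$ | $L\Delta/\epsilon^2$; $\sigma^2/\epsilon^2$ |
| $V_m$ | value of program (2) |
| $\ell,\ \Lambda$ | logarithmic factors |

## APPENDIX B: PROOFS OF THEOREMS 1–3 AND COROLLARY 1

### Proof of Theorem 1

Consider a server that succeeds in $T$ rounds. Since $\operatorname{cap}(S)\ge\alpha_{\min}$, we may assume $T\le2NB/\alpha_{\min}$. Hence $\log(T+1)=O(\ell)$.

We use the functions $\Phi,h$, the random vector $\widehat{\mathbf e}$ and the constant $C_0$ of Lemma 3. The keys $\mathbf u_1,\dots,\mathbf u_n\in\{\pm1\}^k$ are independent and uniform. Put $\delta=1/(24C_0)$, and choose $k=\Theta(\ell)$ so that

$$NM(T+1)e^{-k/72}\le\delta/60. \tag{3}$$

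The parameters $n\le N$ and $\theta\le1/2$ are fixed in Step 2.

**Step 1: availability.** Draw $\mathbf z\in\{\pm1\}^S$ uniformly. Independently in each round, a group $j\in S$ receives a *test mark* with probability $\alpha_j$, a *reference mark* with probability $2\alpha_j$, and otherwise no mark. Every available client carries a sign $y$.

- A test mark produces a client whose sign has mean $\theta z_j$.
- A reference mark produces a client with a fair sign if $z_j=-1$, and no client otherwise.
- A group outside $S$ is available with probability $\alpha_j$ and has fair signs.

Given $\mathbf z$, Assumption 1 holds. The sign of an available client of group $j$ has mean $\theta\nu_j$, where $\nu_j=(1+2z_j)/3$ on $S$ and $\nu_j=0$ elsewhere.

Let $\bar\nu=\sum_jp_j\nu_j$. By symmetry, $\bar\nu\in[p(S)/3,p(S)]$ with probability at least $1/2$. Cover this interval by at most $2/\delta$ intervals of radius $\delta p(S)/3$ centered in it. It follows that there is a deterministic $\widehat\nu\ge p(S)/3$ such that

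$$\mathcal G=\{|\bar\nu/\widehat\nu-1|\le\delta\}\quad\text{satisfies}\quad\mathbb P(\mathcal G)\ge\delta/4.$$

**Step 2: losses.** A client with sign $y$, queried at $\mathbf x$, returns

$$\mathbf g=\nabla(\Phi+h)(\mathbf x)-\frac{y}{\theta\widehat\nu}\,\widehat{\mathbf e}(\mathbf x). \tag{4}$$

This is unbiased for the gradient of $F_j=\Phi+(1-\nu_j/\widehat\nu)h$. The global objective is $F=\Phi+(1-\bar\nu/\widehat\nu)h$. On $\mathcal G$, Lemma 3 gives a universal $C_1\ge1$ such that:

- $F$ is $C_1$-smooth, and each $F_j$ is $C_1/p(S)$-smooth;
- $F(\mathbf 0)-\inf F\le C_1n$;
- $\|\mathbf g-\nabla F\|\le C_1\sqrt k/(\theta p(S))$;
- $\|\nabla F(\mathbf x)\|>1/24$ whenever $A_n(\mathbf x)\le1/6$.

Replace each $F_j$ by

$$\mathbf w\mapsto\frac{C_1(24\epsilon)^2}{L}\,F_j\Big(\frac{L\mathbf w}{24C_1\epsilon}\Big).$$

This multiplies gradients by $24\epsilon$ and makes $F$ $L$-smooth. Assumptions 2 and 3 then hold on $\mathcal G$ with

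$$n=\Big\lfloor\frac{N}{576C_1^2}\Big\rfloor,\qquad\theta=\frac{24C_1}{p(S)}\sqrt{\frac kB}. \tag{5}$$

The hypotheses ensure $n\ge cN$, $\theta\le1/2$ and $nk\le d$. Surplus coordinates are ignored. We continue in the unscaled variables.

**Step 3: stages.** Regard the output as a query of round $T+1$. Let $t_0=1$. For $i\in[n]$, let $t_i$ be the first round in which some query point has $A_l>1/6$ for some $l\ge i$, and set $t_i=\infty$ if there is none. *Stage $i$* consists of rounds $t_{i-1},\dots,t_i-1$. On $\mathcal G$, success implies $t_n\le T+1$.

Queries precede a round's observations, so the event $\{t_{i-1}=t\}$ is determined before round $t$. Let $\mathbb P^{(i)}$ be the law of the run in which all test signs are fair from round $t_{i-1}$ onward. We claim that

$$\mathbb P^{(i)}(t_i\le T+1)\le\delta/60. \tag{6}$$

To see this, consider an auxiliary run whose answers are computed with $\gamma_l$ replaced by zero for all $l\ge i$. Its signs become fair at the first round containing a query with $A_{i-1}>1/6$, or at round 1 if $i=1$.

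By Lemma 3(c), the answers before this switch involve none of $\mathbf u_i,\dots,\mathbf u_n$. Afterward they involve these keys only through products $y\,u_{i,a}$, where $y$ is a fresh fair sign used nowhere else. The auxiliary queries are therefore independent of $\mathbf u_i,\dots,\mathbf u_n$.

The auxiliary queries coincide with those under $\mathbb P^{(i)}$ up to and including round $t_i$. For a point independent of $\mathbf u_l$, Hoeffding's inequality gives $\mathbb P(A_l>1/6)\le e^{-k/72}$. A union bound and (3) prove (6).

**Step 4: a stage is rarely cheap.** For a small universal $c_0\le1$, let

$$\tau=\left\lfloor\frac{c_0}{\theta^2\ell^2\min\{\alpha(S),\,m\max_S\alpha_j\}}\right\rfloor,\qquad\kappa=\Big\lfloor\frac{c_0}{\theta^2}\Big\rfloor.$$

Call stage $i$ *short* if $t_i\le T+1$ and the stage lasts at most $\tau$ rounds. Call it *light* if $t_i\le T+1$ and the stage admits at most $\kappa$ clients. We compare the probabilities of these events under $\mathbb P$ and $\mathbb P^{(i)}$.

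*Budget.* A sign of mean $\pm\theta$ has relative entropy at most $\theta^2$ from a fair sign. Whether the stage is light is determined after reading at most $\kappa$ of its signs. By the chain rule and Pinsker's inequality, the two probabilities of being light differ by at most $\theta\sqrt\kappa$.

*Availability.* The expected number of test marks in $\tau$ rounds is $\tau\alpha(S)$. In the same way, the two probabilities of being short differ by at most $\theta\sqrt{\tau\alpha(S)}$.

*Memory.* Condition on the keys and the random tape, which are independent of $\mathbf z$. Start a device at round $t_{i-1}$, using a dummy state if $t_{i-1}=\infty$. It stores the server state, the round number, and a flag recording whether $t_i$ has been reached. It freezes when the flag is set or the run ends. This takes $m+O(\ell)=O(m)$ bits.

The device can simulate each round from the marks, the test signs, the values $z_j$ at reference marks, and private randomness. The marks from round $t_{i-1}$ onward are independent of $\mathbf z$ and of the initial state, and the signs are fresh given $\mathbf z$. Lemma 4 applies with $\rho=3\max_S\alpha_j$. Since $\tau\le B/\alpha_{\min}$, the two probabilities of being short differ by at most

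$$C\theta\ell\sqrt{m\tau\max\nolimits_S\alpha_j}.$$

For short stages we use the smaller of the last two bounds. With $c_0$ small enough, the differences for both short and light stages are at most $\delta/60$. By (6), each stage is short or light with probability at most $\delta/15$.

**Step 5: conclusion.** By Markov's inequality, more than $n/2$ stages are short or light with probability at most $2\delta/15$. The probability that $\mathcal G$ holds and the server succeeds is at least $\delta/6$, which is larger.

Hence some run completes all $n$ stages, with at least half of them neither short nor light. Therefore

$$T\ge\tfrac n2(\tau+1),\qquad KT\ge\tfrac n2(\kappa+1).$$

Substituting (5) and $k=\Theta(\ell)$ proves the theorem. ∎

### Proof of Theorem 2

We use the following Chernoff bound. If $X$ is Poisson or a sum of independent Bernoulli variables, then

$$\mathbb P(X\ge x)\le2^{-x}\qquad\text{for }x\ge6\,\mathbb EX. \tag{7}$$

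Distinct tickets inspect disjoint sets of availability indicators, none from a service round. Their validities are therefore independent of one another and of the service arrivals. A ticket of group $j$ is valid with probability

$$\frac1{H_j}\sum_{u=0}^{H_j-1}(1-\beta_j)^u=\frac{1-(1-\beta_j)^{H_j}}{H_j\beta_j}.$$

Since $\Lambda\le H_j\beta_j\le6\Lambda$, this is within $e^{-\Lambda}$ of $1/(H_j\beta_j)$. By (7), a window has more than $R$ service arrivals with probability at most $2^{-R}$.

Consider the ideal process that admits every service arrival after window 0 independently with probability $q_j/(H_j\beta_j)$. In that process, group $j$ participates independently in each frame with probability exactly $r_j$. Over $n'$ frames, the real and ideal admissions can be coupled to agree except with probability $O(n'MR\,2^{-\Lambda})$.

Apply Lemma 2 to the ideal process. Since $r_j\ge s_j/(2\Lambda^4)$, we have $v=\sum_jp_j^2/r_j\le2\Lambda^4V_m$. Thus

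$$n'=\max_jH_j+O\big(N(1+\Lambda^4BV_m)\big)$$

frames suffice. Multiplying by $R+1$ gives the stated round count.

At any time, the tickets of at most two windows per group are live. Their expected number is at most $2R\sum_jq_j\le72m/\Lambda^2$. By (7), the number exceeds $432m/\Lambda^2+\Lambda$ with probability at most $2^{-\Lambda}$ per frame.

A ticket stores its group, index, window parity, deadline, validity flag and arrival counter. These fit in $\Lambda$ bits. The tickets therefore take at most $m/2$ bits, and so does SGD.

The expected number of admissions is at most $n'\sum_jr_j\le n'K/\Lambda^4$. By Markov's inequality, the budget is exceeded with probability at most $\Lambda^{-4}$. Finally, $\log(n'MR)=O(\ell+\log\Lambda)$. A large enough constant in $\Lambda$ makes the coupling, ticket and budget failures total at most $0.05$. ∎

### Proof of Theorem 3

Fix the availability sequence and one SGD step. The tickets created for group $j$ in a given round can be redeemed only at one deterministic age $a\le1/\alpha_j$. The number that reach this age is $\operatorname{Poisson}(p_j\pi(a))$. Their total weight has mean $p_j/Q$ and variance

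$$\frac{p_j}{Q^2\pi(a)}\le\frac{p_j}{Q^2}\left(\frac1K+\frac{\sqrt{\psi/\alpha_j}}{m'}\right).$$

Different arrivals collect tickets from different group–round pairs, so their weights $\omega_i$ are independent. The expected weights of group $j$ sum to $p_j$, and each is at most $p_j/(\alpha_jQ)$. Hence

$$\sum_i\mathbb E\omega_i^2\le\frac1Q\left(\chi+\frac1K+\frac\psi{m'}\right)\le\frac1B.$$

By Lemma 2, $O(N)$ steps suffice. By Lemma 1, $Q\le1+3\Lambda^2BV_m$, which gives the round count.

The number of live tickets is Poisson, with mean at most

$$\sum_jp_j\sum_{a\le1/\alpha_j}\frac{m'}{\sqrt{\psi a}}\le2m'.$$

By (7) and a union bound, it stays below $12m'+\Lambda$ with probability at least $0.99$. Each ticket fits in $\Lambda$ bits, so the memory suffices.

Every admission consumes a ticket, and at most $K$ tickets are created per round in expectation. Append idle rounds to multiply the horizon by $100$. The budget is then respected with probability at least $0.99$. ∎

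### Proof of Corollary 1

(a) Every nonempty $S$ is allowed in Theorem 1, so Lemma 1 gives the lower bound. Also

$$BV_m\ge B\chi\ge Bp_{\min}^2/\alpha_{\min}\ge1/\alpha_{\min},$$

so Theorem 2 gives the upper bound.

For the last claim, run Algorithm 2 with $\alpha_j$ replaced by $\alpha_j/(C\ell)$. Under Assumption 1, a union bound shows that its gap condition holds throughout the run with probability at least $0.99$. By Lemma 1, the substitution increases $V_m$ by a factor $O(\ell)$. The displayed inequality absorbs the term $N/\alpha_{\min}$.

(b) Here $V_m=1/\min\{K,\alpha M,\alpha m\}$. Apply Theorem 1 with $S=[M]$, and Theorem 2. The condition $\min\{M,m\}\le NB$ gives $1/\alpha\le NBV_m$. ∎

## APPENDIX C: KEY LEMMAS

**Lemma 1.** *With $U=\max_{S\ne\emptyset}p(S)^2/\operatorname{cap}(S)$,*

$$\max\{1/K,\chi,\psi/m\}\le V_m\le1/K+\chi+\psi/m\le3\ell^2U.$$

*Proof.* The constraints $s_j\le\alpha_j$ give $V_m\ge\chi$. The other two lower bounds follow from Cauchy–Schwarz. For the middle inequality, take

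$$s_j=\min\{Kp_j,\ \alpha_j,\ mp_j\sqrt{\alpha_j/\psi}\}.$$

For any ordering of the groups, put $P_j=p_1+\dots+p_j$. Then $\sum_jp_j/P_j\le1+\log(1/p_{\min})\le\ell$.

Order first by decreasing $p_j/\alpha_j$. Then $\alpha([j])\le P_j\alpha_j/p_j$, so $p_j^2/\alpha_j\le Up_j/P_j$ and $\chi\le\ell U$.

Next order by increasing $\alpha_j$. Then $U\ge P_j^2/(m\alpha_j)$, so $p_j/\sqrt{\alpha_j}\le\sqrt{mU}\,p_j/P_j$ and $\psi/m\le\ell^2U$. Finally, $S=[M]$ gives $U\ge1/K$. ∎

**Lemma 2.** *Let Assumptions 2–3 hold. Suppose each step lasts at most $Q'$ rounds and produces a sum $\sum_i\omega_i\mathbf g_i$ of fresh answers at the current model. Suppose that:*

- *the weights $\omega_i\ge0$ are independent of one another, of the answers and of earlier steps;*
- *the expected weights of group $j$ sum to $p_j$, and $\sum_i\mathbb E\omega_i^2\le v$.*

*Then $n=O(N(1+vB))$ steps and $O(d\log(2ndQ'B))$ bits suffice to find an $\epsilon$-stationary point with probability at least $0.95$.*

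*Proof.* Round each round's contribution, without bias, to the grid of mesh $\epsilon/\sqrt{dQ'}$. This adds variance at most $\epsilon^2$ per step. The accumulated vector $\widetilde{\mathbf g}$ has mean $\nabla F$. Since $\|\mathbf g_i\|^2\le2\|\nabla F\|^2+2\sigma^2$,

$$\mathbb E\|\widetilde{\mathbf g}\|^2\le(1+2v)\|\nabla F\|^2+(1+2vB)\epsilon^2.$$

Start at $\mathbf 0$ and update $\mathbf w^+=\mathbf w-\eta\widetilde{\mathbf g}$ with $\eta=1/(100L(1+2vB))$. Smoothness and $B\ge1$ give

$$\mathbb EF(\mathbf w^+)\le F(\mathbf w)-\frac\eta2\|\nabla F(\mathbf w)\|^2+\frac{\eta\epsilon^2}{200}.$$

Over $n=\lceil200\Delta/(\eta\epsilon^2)\rceil$ steps, the average of $\mathbb E\|\nabla F\|^2$ is at most $\epsilon^2/50$. Stopping at a uniformly chosen step succeeds with probability at least $0.98$.

The accumulator lies on the grid, and the model lies on $\eta$ times the grid. The expected sum of the norms of all rounded contributions is at most $n(\sigma+\epsilon+\epsilon\sqrt{Q'})$. With probability at least $0.99$, every stored integer therefore has magnitude at most $100n\sqrt{dQ'}(\sqrt B+1+\sqrt{Q'})$. This proves the memory bound. ∎

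The next lemma constructs a chain $\Phi$ and a function $h$ that cancels the chain's first undiscovered link. The derivatives of $h$ are bounded independently of the chain's length, so groups can differ by multiples of $h$ without violating Assumption 3.

Fix a smooth nondecreasing $\phi$ that vanishes exactly on $(-\infty,1/6]$ and equals $1$ on $[1/3,\infty)$. Let $\Gamma=\phi^2$. For keys $\mathbf u_i\in\{\pm1\}^k$ and $\mathbf x\in(\mathbb R^k)^n$, define

$$A_i=\frac1k\sum_{a=1}^ku_{i,a}\tanh(\sqrt k\,x_{i,a}),\qquad\gamma_0=1,\quad\gamma_i=\Gamma(A_i),\qquad G_i=\sum_{l=i}^n\gamma_l,$$

$$\Phi=\frac1k\sum_{i,a}\log\cosh(\sqrt k\,x_{i,a})-\sum_{i=1}^n\gamma_{i-1}(1+A_i),\qquad h=\sum_{i=1}^n\gamma_{i-1}(1+A_i)e^{-G_i}.$$

The *frontier* of $\mathbf x$ is $f=1+\max\{i\ge0:\gamma_i>0\}$.

**Lemma 3.** *There is a universal $C_0\ge1$ with the following properties.*

*(a) $\Phi(\mathbf 0)-\inf\Phi\le2n$, and $\|\nabla^2\Phi\|,\ |h|,\ \|\nabla h\|,\ \|\nabla^2h\|\le C_0$.*

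*(b) If $\gamma_n<1$, then $\|\nabla\Phi\|>1/12$.*

*(c) There is a random vector $\widehat{\mathbf e}(\mathbf x)$ with mean $\nabla h(\mathbf x)$ and norm at most $C_0\sqrt k$, of the form*

$$\widehat{\mathbf e}=\begin{cases}2\mathbf e_0&\text{with probability }1/2,\\ 2k\,u_{f,a}\mathbf e_a&\text{with probability }1/(2k),\text{ for each }a\in[k].\end{cases}$$

*The vectors $\nabla(\Phi+h),\mathbf e_0,\dots,\mathbf e_k$ are determined by $\mathbf x$, $f$ and $\mathbf u_1,\dots,\mathbf u_{f-1}$. If $f=n+1$, the second case is read as zero.*

*Proof.* (a) We have $\Phi(\mathbf 0)=-1$ and $\Phi\ge-2n$. Each $A_i$ depends on its own block and has gradient and Hessian of norm at most one. The first sum in $\Phi$ has Hessian of norm at most one. As a function of $(A_1,\dots,A_n)$, the second sum has bounded partial derivatives and a tridiagonal Hessian with bounded entries. The chain rule bounds $\nabla^2\Phi$.

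For $h$, it likewise suffices to bound derivatives in the variables $A_i$. Let $D$ denote differentiation along a unit vector $\mathbf v\in\mathbb R^n$, and put $v_0=0$. Since $\Gamma=\phi^2$,

$$|D\gamma_i|\le C\sqrt{\gamma_i}\,|v_i|,\quad|D^2\gamma_i|\le Cv_i^2,\quad|DG_i|\le C\sqrt{G_i},\quad|D^2G_i|\le C.$$

Thus the $i$th term of $h$ and its first two derivatives are at most $C(\gamma_{i-1}+v_{i-1}^2)e^{-G_i/2}$ in absolute value. These bounds sum to a constant, because $\gamma_{i-1}=G_{i-1}-G_i\le1$ implies

$$\sum_i\gamma_{i-1}e^{-G_i/2}\le e^{1/2}\int_0^\infty e^{-s/2}\,ds.$$

(b) Let $i$ be the first index with $\gamma_i<1$. Then $\gamma_{i-1}=1$ and $A_i<1/3$. Put $t_a=u_{i,a}\tanh(\sqrt k\,x_{i,a})$. Since $\Gamma'\ge0$ and every $1+A_l\ge0$,

$$-\sqrt k\,u_{i,a}\frac{\partial\Phi}{\partial x_{i,a}}\ge1-t_a^2-t_a.$$

The right side is at least $1/4$ when $t_a\le1/2$. The $t_a\in[-1,1]$ have mean below $1/3$, so more than $k/9$ of them are at most $1/2$. Hence $\|\nabla\Phi\|^2>1/144$.

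(c) For $f\le n$, hold $f$ fixed and set

$$\mathbf e_a=\frac1k\nabla\big[\gamma_{f-1}\tanh(\sqrt k\,x_{f,a})\big],\qquad\mathbf e_0=\nabla h-\nabla(\gamma_{f-1}A_f).$$

Then $\nabla h=\mathbf e_0+\sum_au_{f,a}\mathbf e_a$, with $\|\mathbf e_0\|\le C$ and $\|\mathbf e_a\|\le C/\sqrt k$.

For $l\ge f$, both $\gamma_l$ and $\nabla\gamma_l$ vanish at $\mathbf x$. So the keys $\mathbf u_f,\dots,\mathbf u_n$ enter $\nabla h$ only through the term $\nabla(\gamma_{f-1}A_f)$, and enter $\nabla\Phi$ only through its negative. This term cancels in $\mathbf e_0$ and in $\nabla(\Phi+h)$. For $f=n+1$, take $\mathbf e_0=\nabla h$ and $\mathbf e_a=\mathbf 0$. ∎

**Lemma 4.** *Let $\mathbf z$ be uniform on $\{\pm1\}^S$, and let $W_0\in\{0,1\}^m$ have any fixed joint law with $\mathbf z$. Each pair $(t,j)\in[\tau]\times S$ receives a test mark, a reference mark or no mark. The marks are independent of one another and of $(\mathbf z,W_0)$, and each pair is marked with probability at most $\rho$.*

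*Under $\mathbb P_\theta$, given all these variables, the tests carry independent signs $y_{t,j}$ of mean $\theta z_j$. The state $W_t\in\{0,1\}^m$ is a randomized function of $t$, $W_{t-1}$, the marks and signs of round $t$, and the values $z_j$ at that round's reference marks. Then, for $0\le\theta\le1/2$ and every event $E$ determined by $W_\tau$,*

$$|\mathbb P_\theta(E)-\mathbb P_0(E)|\le C\theta\log(2\tau)\sqrt{m\rho\tau}.$$

*Proof.* We use two standard facts. First, Pinsker's inequality and subadditivity of entropy give, for any law $\mu$ on a sign cube,

$$\|\mathbb E_\mu\mathbf y\|^2\le2\,\mathrm{KL}(\mu\,\|\,\text{uniform}). \tag{8}$$

Second, let the variables $\xi_j$ be independent, and let $W$ take at most $2^m$ values. Let $J$ be a random set, independent of $(\boldsymbol\xi,W)$, with $\mathbb P(j\in J)\le q$ for every $j$. Then

$$\mathsf I(\boldsymbol\xi_J;W\mid J)\le qm. \tag{9}$$

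Indeed, for fixed $J$, the chain rule and independence bound the mutual information by $\sum_{j\in J}\mathsf I(\xi_j;W\mid\boldsymbol\xi_{<j})$. The same sum over all $j$ is at most $m$.

We first bound the derivative of $\mathbb P_\theta(E)$ at zero. Fix the private randomness, and pad $\tau$ to a power of two with idle rounds. Under $\mathbb P_0$ the signs are fair and independent of $\mathbf z$, $W_0$ and the marks. Moreover,

$$\frac{d}{d\theta}\mathbb P_\theta(E)\Big|_{\theta=0}=\mathbb E_0[\mathbb 1_EZ],\qquad Z=\sum_{\text{tests }(t,j)}z_jy_{t,j}.$$

**Step 1: decomposition.** For a dyadic interval $I\subseteq[\tau]$, let $U_I$ be the set of groups with exactly one mark in $I$, that mark being a test. Write $y_{I,j}$ for its sign. Let $b_{I,j}$ indicate that $j$ has a mark in the sibling of $I$. For the root $I=[\tau]$, put $b_{I,j}=1$.

Each test has a unique largest dyadic interval in which it is its group's only mark. Therefore

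$$Z=\sum_IZ_I,\qquad Z_I=\sum_{j\in U_I}b_{I,j}z_jy_{I,j}.$$

**Step 2: information at the start of an interval.** Fix $I$ and put $q=\rho|I|$. Let $W^-$ and $W^+$ be the states just before and after $I$. Let $\Pi_I$ denote the marks in $I$, $J$ the set of groups marked there, and $J_{\rm ref}$ the set of groups with a reference mark there. Put

$$\mathcal K=(W^-,\Pi_I,\mathbf z_{J_{\rm ref}}).$$

Then $W^+$ is a function of $\mathcal K$ and the signs in $I$.

The pairs $\xi_j=(z_j,b_{I,j})$ are independent across $j$, and $\Pi_I$ is independent of $(\boldsymbol\xi,W^-)$. The sets $U_I$ and $J_{\rm ref}$ are disjoint subsets of $J$. Let $\mathcal D$ be the relative entropy of the law of $\boldsymbol\xi_{U_I}$ given $\mathcal K$ from its product prior. By (9),

$$\mathbb E\mathcal D=\mathsf I(\boldsymbol\xi_{U_I};W^-\mid\mathbf z_{J_{\rm ref}},\Pi_I)\le\mathsf I(\boldsymbol\xi_J;W^-\mid\Pi_I)\le qm. \tag{10}$$

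**Step 3: the root.** For $I=[\tau]$, the event $E$ is determined by $\mathcal K$ and the signs. We may therefore replace $\mathbf z_{U_I}$ in $Z_I$ by its conditional mean given $\mathcal K$. Cauchy–Schwarz, (8) and (10) give

$$|\mathbb E_0[\mathbb 1_EZ_{[\tau]}]|\le\sqrt{2\rho\tau m}.$$

**Step 4: any other interval.** Define

$$\bar{\mathbf y}=\mathbb E[(y_{I,j})_{j\in U_I}\mid\mathcal K,W^+],\qquad\Sigma=\mathbb E[\bar{\mathbf y}\bar{\mathbf y}^{\top}\mid\mathcal K].$$

Jensen's inequality gives $0\preceq\Sigma\preceq\mathrm{Id}$. Since $W^+$ has $m$ bits, (8) gives $\operatorname{tr}\Sigma\le2m$.

Put $\zeta_j=b_{I,j}z_j$ for $j\in U_I$, and $\bar Z_I=\langle\boldsymbol\zeta,\bar{\mathbf y}\rangle$. Given $\mathcal K$, the signs in $I$ are independent of $\boldsymbol\zeta$. Hence $\mathbb E\bar Z_I^2=\mathbb E[\boldsymbol\zeta^\top\Sigma\boldsymbol\zeta]$.

Fix $\Sigma$ and consider $\boldsymbol\zeta$ under the prior. Given $\mathbf b$, put $\Sigma_b=\operatorname{diag}(\mathbf b)\,\Sigma\operatorname{diag}(\mathbf b)$. For a standard Gaussian vector $\mathbf n$,

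$$\mathbb E_{\mathbf z}e^{\mathbf z^\top\Sigma_b\mathbf z/4}=\mathbb E_{\mathbf n}\mathbb E_{\mathbf z}e^{\langle\Sigma_b^{1/2}\mathbf n,\mathbf z\rangle/\sqrt2}\le\mathbb E_{\mathbf n}e^{\mathbf n^\top\Sigma_b\mathbf n/4}=\det(\mathrm{Id}-\Sigma_b/2)^{-1/2}\le e^{\operatorname{tr}\Sigma_b/2}.$$

Under the prior, the $b_{I,j}$ are independent with means at most $q$. Since $e^{x/2}-1\le x$ on $[0,1]$,

$$\mathbb E_{\rm prior}\,e^{\boldsymbol\zeta^\top\Sigma\boldsymbol\zeta/4}\le e^{q\operatorname{tr}\Sigma}\le e^{2qm}.$$

Now apply the entropy inequality $\mathbb E_\mu\varphi\le\log\mathbb E_{\rm prior}e^\varphi+\mathrm{KL}(\mu\,\|\,\text{prior})$, conditionally on $\mathcal K$. With (10), this yields

$$\mathbb E\bar Z_I^2\le4(2qm+qm)=12\rho|I|m. \tag{11}$$

**Step 5: summing one level.** Fix a level below the root. Condition on $\mathbf z$, all marks, and all states at the boundaries of that level's intervals. These variables determine $E$.

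The conditioning imposes a separate constraint on the signs in each interval: they must take its state $W^-$ to its state $W^+$. Hence the conditional mean of $Z_I$ is $\bar Z_I$.

Moreover, $\bar Z_I$ has mean zero given $\mathbf z$, all marks and the boundary states before $I$. The variables $\bar Z_I$ of one level are therefore orthogonal. By (11), the level contributes at most $\sqrt{12\rho\tau m}$ to $|\mathbb E_0[\mathbb 1_EZ]|$. Summing over levels gives

$$\left|\frac d{d\theta}\mathbb P_\theta(E)\Big|_{\theta=0}\right|\le C\log(2\tau)\sqrt{m\rho\tau}. \tag{12}$$

**Step 6: nonzero bias.** Fix $\theta_0\in[0,1/2]$ and write $\theta=\theta_0+(1-\theta_0)\eta$. A sign of mean $\theta z_j$ can be generated by taking $z_j$ with probability $\theta_0$, and otherwise a sign of mean $\eta z_j$.

Relabel tests of the first kind as references. At each reference, the device uses a private coin with the appropriate conditional probability to decide whether to treat it as a test with sign $z_j$. This is another model of the lemma, with parameter $\eta$ and the same $m$ and $\rho$.

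Thus (12) bounds the derivative at $\theta_0$, up to the factor $1/(1-\theta_0)\le2$. Integrating over $\theta_0\in[0,\theta]$ completes the proof. ∎

## REFERENCES

[1] M. Ribero, H. Vikalo, and G. de Veciana, "Federated learning at scale: Addressing client intermittency and resource constraints."

[2] M. Ribero, H. Vikalo, and G. de Veciana, "Federated learning under intermittent client availability and time-varying communication constraints," arXiv:2205.06730, 2022.

[3] S. Wang and M. Ji, "A lightweight method for tackling unknown participation statistics in federated averaging," arXiv:2306.03401, 2023.

[4] Z. Sun et al., "Debiasing federated learning with correlated client participation," arXiv:2410.01209, 2024.

[5] X. Gu, K. Huang, J. Zhang, and L. Huang, "Fast federated learning in the presence of arbitrary device unavailability," in *NeurIPS*, 2021.

[6] M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong, and L. Su, "Efficient federated learning against heterogeneous and non-stationary client unavailability," arXiv:2409.17446, 2024.

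[7] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Mathematical Programming*, 2020.

[8] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Mathematical Programming*, 2023.

[9] A. Tyurin, "Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics," arXiv:2408.04929, 2024.

[10] I. Diakonikolas, T. Gouleakis, D. M. Kane, and S. Rao, "Communication and memory efficient testing of discrete distributions," in *COLT*, 2019.

[11] M. Aliakbarpour, A. McGregor, J. Nelson, and E. Waingarten, "Estimation of entropy in constant space with improved sample complexity," arXiv:2205.09804, 2022.

[12] "Optimal sample complexity for streaming entropy estimation," arXiv:2612.32352, 2026.

[13] J. Robins, E. Tchetgen Tchetgen, L. Li, and A. van der Vaart, "Semiparametric minimax rates," *Electronic Journal of Statistics*, 2009.

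[14] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Communication complexity of estimating correlations," arXiv:1901.09100, 2019.

[15] I. Dinur, "On the streaming indistinguishability of a random permutation and a random function," in *EUROCRYPT*, 2020.

[16] C.-H. Rhee and P. W. Glynn, "Unbiased estimation with square root convergence for SDE models," *Operations Research*, 2015.
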